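# A Short Proof for Adjustment Sets in Markov Equivalent DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Van der Zander and Liśkiewicz (2016) showed that an adjustment set common to all DAGs represented by a chain graph can be found in time $\mathcal O(n^4)$. Their theorem rests on a sound and complete back-door criterion for restricted chain graphs. We give a short proof of the criterion and of the theorem. We delete every arrow from the exposures into the forbidden set. Unlike the passage to the proper back-door graph, this operation preserves restricted chain graphs, and it removes the same edges from every represented DAG. Adjustment in the whole class thereby becomes d-separation in a single DAG.

## 1 Introduction

A causal effect can often be computed from observational data by adjusting for suitable covariates. If the causal structure is a known directed acyclic graph (DAG), the valid choices are described by the criterion of Shpitser, VanderWeele, and Robins (2010). Usually, however, the data determine only a family of Markov equivalent DAGs, and one needs a set that is valid in all of them.

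Van der Zander and Liśkiewicz (2016), cited below as [ZL], solved this problem for families represented by chain graphs. They reduce the input to a *restricted* chain graph (RCG), characterize adjustment in an RCG by separation in its proper back-door graph [ZL, Theorem 17], and obtain an $\mathcal O(n^4)$ algorithm [ZL, Theorem 5]. Their argument meets two obstacles. First, the proper back-door graph of an RCG need not be an RCG [ZL, Lemmas 18 and 19]. Second, the RCG and its DAGs lose different edges in their proper back-door graphs. When a path is transferred between them, one must therefore record which nodes are inserted and whether the path becomes causal [ZL, Lemma 29].

The closest other proofs are those of Perković et al. (2018) for CPDAGs and PAGs, and of Perković, Kalisch, and Maathuis (2017) for maximally oriented PDAGs, a class that contains the RCGs. They transfer three conditions between the graph and its DAGs: amenability, avoidance of a forbidden set, and blocking of the proper non-causal paths. Turning the last condition into a separation statement is a further step (Perković et al. 2018, Theorem 7). Lemma 10 of the 2018 paper and Lemma C.3 of the 2017 paper already show that blocking can be checked in one DAG once the other two conditions hold.

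In this paper we remove both obstacles by deleting *all* arrows from the exposures into the forbidden set. That set is a union of chain components, so the result is again an RCG, and the same deletion turns each DAG of the old graph into a DAG of the new one. Only the existence of an open path then has to be transferred. We never ask whether the transferred path is proper or non-causal, and the algorithm needs neither an amenability test nor a separation routine for mixed graphs. For a single DAG, the freedom to delete such additional arrows is known (van der Zander, Liśkiewicz, and Textor 2019, Section 5). Our contribution is to use it to treat all represented DAGs at once. The proof of the criterion takes only two results from the literature: the criterion for a single DAG and a classical property of chordal graphs.

Sections 2 and 3 fix the notation and state these two results. Section 4 presents the algorithm and Section 5 the reduction to RCGs. The criterion is proved in Sections 6 and 7, and Section 8 finishes the analysis of the algorithm.

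## 2 Definitions

Our graphs have $n$ nodes and $m$ edges, with at most one edge between two nodes. An edge is either an *arrow* $A\to B$ or an undirected edge $A-B$. A *walk* may repeat nodes and a *path* may not. An arrow on a walk is *forward* if it points towards the end of the walk, and *backward* otherwise. A path is *directed* (*causal*) if all its edges are forward arrows. It is *possibly directed* (*possibly causal*) if it has no backward arrow. These paths define ancestors $An$, descendants, and possible descendants $possibleDe$. Paths of length zero are allowed. A path starting in $\mathbf X$ is *proper* if none of its other nodes is in $\mathbf X$.

An occurrence of $V$ on a walk is a *collider* if it has the form $\to V\leftarrow$. All other occurrences, including the endpoints, are *non-colliders*. A walk has *almost definite status* (ads) if it contains neither $U\to V-W$ nor $U-V\leftarrow W$. In a DAG every walk is ads. The definition immediately gives:

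> $(*)$ On an ads walk, a forward arrow is followed only by forward arrows until a collider or the end of the walk is reached.

Throughout, $\mathbf X,\mathbf Y,\mathbf Z$ are pairwise disjoint node sets. A walk in a graph $\mathcal M$ is *open* given $\mathbf Z$ if its non-colliders are outside $\mathbf Z$ and its colliders are in $An_{\mathcal M}(\mathbf Z)$. We say that $\mathbf Z$ *separates* $\mathbf X$ and $\mathbf Y$ in $\mathcal M$ if no ads path from $\mathbf X$ to $\mathbf Y$ is open. In a DAG this is d-separation. It suffices to consider proper paths, since a path can be started at its last node in $\mathbf X$.

A cycle is *semi-directed* if it has a forward arrow and no backward arrow. A *chain graph* (CG) has no such cycle. Its *chain components* are the connected components of its undirected part. No arrow joins two nodes of the same chain component. A *v-structure* is an induced subgraph $A\to B\leftarrow C$. The set $CE(\mathcal G)$ of *consistent extensions* consists of the DAGs obtained by orienting the undirected edges of $\mathcal G$ without creating a new v-structure.

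An undirected graph is *chordal* if it has no induced cycle of length at least four. An *RCG* is a chain graph with chordal chain components and no induced subgraph $A\to B-C$.

**Fact 1** (Rose, Tarjan, and Lueker 1976). *An undirected graph has an acyclic orientation without v-structures if and only if it is chordal. In that case the orientation can be chosen so that any one prescribed node has no parent. Chordality can be tested, and such an orientation found, in linear time.*

The orientation is given by the visiting order of a lexicographic breadth-first search from the prescribed node.

## 3 Adjustment in DAGs and Chain Graphs

A set $\mathbf Z$ is an *adjustment set* relative to $(\mathbf X,\mathbf Y)$ in a DAG $\mathcal D$ if
$$P(\mathbf y\mid do(\mathbf x))=\sum_{\mathbf z}P(\mathbf y\mid\mathbf x,\mathbf z)P(\mathbf z)$$
for all distributions $P$ consistent with $\mathcal D$. The left side is defined by the truncated factorization (Pearl 2009). An adjustment set in a chain graph $\mathcal G$ is a set that is an adjustment set in every $\mathcal D\in CE(\mathcal G)$. As in the earlier proofs, probability enters only through the following result.

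**Fact 2** (Shpitser, VanderWeele, and Robins 2010; for this form see Perković et al. 2018, Appendix E). *$\mathbf Z$ is an adjustment set relative to $(\mathbf X,\mathbf Y)$ in a DAG if and only if*

- (A1) *$\mathbf Z$ contains no descendant of a node outside $\mathbf X$ that lies on a proper causal path from $\mathbf X$ to $\mathbf Y$, and*
- (A2) *every proper path from $\mathbf X$ to $\mathbf Y$ that is open given $\mathbf Z$ is causal.*

In an RCG $\mathcal G$, let $PCP$ be the set of nodes outside $\mathbf X$ that lie on a proper possibly causal path from $\mathbf X$ to $\mathbf Y$. The *forbidden set* is $\mathbf F=possibleDe(PCP)$. The *proper back-door graph* $\mathcal G^{pbd}$ is $\mathcal G$ without the arrows from $\mathbf X$ to $PCP$.

**Definition 3 (Constructive Back-Door Criterion; [ZL]).** *$\mathbf Z$ satisfies the constructive back-door criterion if $\mathbf Z\cap\mathbf F=\emptyset$ and $\mathbf Z$ separates $\mathbf X$ and $\mathbf Y$ in $\mathcal G^{pbd}$.*

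## 4 Main Results

We work with the following graphs in place of proper back-door graphs.

**Definition 4 (Pruning).** *Let $\mathcal G$ be an RCG. An arrow of $\mathcal G$ is* pruned *if it leads from $\mathbf X$ to $\mathbf F$. If $\mathcal M$ is $\mathcal G$, $\mathcal G^{pbd}$, or a member of $CE(\mathcal G)$, then $\mathcal M^-$ denotes $\mathcal M$ without the pruned arrows.*

The pruned arrows are always determined in $\mathcal G$. An edge that is undirected in $\mathcal G$ is thus kept in $\mathcal D^-$, whichever way $\mathcal D$ orients it. Since $PCP\subseteq\mathbf F$, we have $(\mathcal G^{pbd})^-=\mathcal G^-$.

For example, let $\mathcal G$ have the edges $X_1\to X_2$, $X_1\to Y$ and $X_2-Y$, with $\mathbf X=\{X_1,X_2\}$ and $\mathbf Y=\{Y\}$. Then $\mathcal G^{pbd}$ is $X_1\to X_2-Y$, which is not an RCG. But $\mathbf F=\{X_2,Y\}$, so pruning removes both arrows and leaves an RCG.

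**Function** PRUNEANDSEPARATE$(\mathcal G,\mathbf X,\mathbf Y)$

1. While the children of some node $A$ in some chain component $\mathbf K$ form a set $\mathbf S$ with $\emptyset\ne\mathbf S\ne\mathbf K$, orient all edges between $\mathbf S$ and $\mathbf K\setminus\mathbf S$ away from $\mathbf S$. Call the final graph $\mathcal R$.
2. If $\mathcal R$ has a new v-structure or a non-chordal chain component, report that $CE(\mathcal G)=\emptyset$ and stop.
3. Compute the forbidden set $\mathbf F$ of $\mathcal R$, any $\mathcal D\in CE(\mathcal R)$, and the pruned DAG $\mathcal D^-$.
4. Let $\mathbf Z=An_{\mathcal D^-}(\mathbf X\cup\mathbf Y)\setminus(\mathbf X\cup\mathbf Y\cup\mathbf F)$. Return $\mathbf Z$ if it separates $\mathbf X$ and $\mathbf Y$ in $\mathcal D^-$, and $\bot$ otherwise.

**Theorem 5.** *For a chain graph $\mathcal G$ and disjoint node sets $\mathbf X,\mathbf Y$, the algorithm finds an adjustment set relative to $(\mathbf X,\mathbf Y)$, or correctly reports that there is none or that $\mathcal G$ represents no DAG. It runs in time $\mathcal O(n(n+m))$, and in particular in time $\mathcal O(n^4)$.*

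The theorem is the combination of two propositions, proved in Sections 5 and 8.

**Proposition 6.** *Steps 1 and 2 take time $\mathcal O(n(n+m))$. The algorithm stops in Step 2 exactly when $CE(\mathcal G)=\emptyset$. Otherwise $\mathcal R$ is an RCG with $CE(\mathcal R)=CE(\mathcal G)$.*

**Proposition 7.** *For an RCG $\mathcal R$, Steps 3 and 4 take time $\mathcal O(n+m)$. They return an adjustment set if one exists, and $\bot$ otherwise.*

## 5 From Chain Graphs to RCGs

We begin with a description of the consistent extensions that is familiar from CPDAGs (Meek 1995; see also [ZL, Lemmas 25 and 26]).

**Lemma 8.** *Let $\mathcal G$ be a chain graph with no induced $A\to B-C$. Then nodes of the same chain component have the same parents. An orientation of the undirected edges belongs to $CE(\mathcal G)$ if and only if it has no directed cycle and no v-structure inside a chain component.*

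*Proof.* If $A\to B-C$, then $A$ and $C$ are adjacent, and only $A\to C$ avoids a semi-directed triangle. This gives the first claim.

A directed cycle of an orientation uses no arrow of $\mathcal G$, since it would then be semi-directed in $\mathcal G$. A new v-structure has at least one edge that is undirected in $\mathcal G$, and by the hypothesis its other edge is undirected too. So directed cycles and new v-structures lie inside chain components. Conversely, every v-structure inside a chain component is new. □

*Proof of Proposition 6.* Each round of Step 1 yields a chain graph. Indeed, a semi-directed cycle that uses an old arrow was semi-directed before the round. Any other semi-directed cycle lies in $\mathbf K$ and leaves $\mathbf S$ by a new arrow, but cannot return. Each round also splits $\mathbf K$, so there are fewer than $n$ rounds. At the end no induced $A\to B-C$ remains.

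We claim that every $\mathcal D\in CE(\mathcal G)$ contains all arrows of $\mathcal R$. Suppose that it contains the arrows present before some round, and that this round orients $B-C$ as $B\to C$. The node $C$ is not a child of $A$, and any other edge between $A$ and $C$ would close a semi-directed triangle. So $A$ and $C$ are non-adjacent, and $\mathcal D$ must contain $B\to C$ to avoid a new v-structure. (This is the first rule of Meek (1995), applied to a whole cut.) The claim follows by induction.

Hence $CE(\mathcal G)=\emptyset$ if $\mathcal R$ has a new v-structure, and $CE(\mathcal G)=CE(\mathcal R)$ otherwise. By Lemma 8 and Fact 1, $CE(\mathcal R)$ is nonempty exactly when the chain components of $\mathcal R$ are chordal, that is, when $\mathcal R$ is an RCG.

A round takes time $\mathcal O(n+m)$: compute the chain components, and count the children of each node by component. With an adjacency matrix, the v-structures are checked in time $\mathcal O(n^2+nm)$ by pairing each arrow with each node. The chordality test is linear. □

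## 6 Paths in RCGs

This section does not involve adjustment. It shows that an RCG has the same separations as each of its extensions. The statement is known [ZL, Lemmas 13 and 14], and arguing with a shortest open path follows Zhang (2008). By minimizing over walks, we avoid the usual second minimization over the distances of the colliders from $\mathbf Z$.

**Lemma 9.** *Let $\pi$ be a path in an RCG $\mathcal G$ that is ads or possibly directed. By skipping nodes, $\pi$ can be turned into an ads path $\pi'$ with the same endpoints, the same kind of first edge, and the same colliders, such that $\pi'$ has no further collider in any $\mathcal D\in CE(\mathcal G)$.*

*Proof.* As long as possible, replace a subpath $U\to V-W$ by $U\to W$, or a subpath $U-V-W$ with $U,W$ adjacent by $U-W$. The first new edge exists by Lemma 8. The second is undirected because it lies in a chain component.

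A possibly directed path stays possibly directed, so it never has a collider, and it is ads at the end. On an ads path only the second replacement applies, and it preserves the kinds of edges at all remaining nodes. In both cases, each inner non-collider of $\pi'$ either has an outgoing arrow on $\pi'$ or is the middle of an induced $U-V-W$. It is therefore a non-collider in $\mathcal D$. □

We call $\pi'$ a *shortening* of $\pi$. If $\pi$ is possibly directed, then by $(*)$ its shortening is directed in every $\mathcal D\in CE(\mathcal G)$ in which its first edge is forward. The next lemma is standard.

**Lemma 10.** *In a DAG, every shortest open walk from $\mathbf X$ to $\mathbf Y$ is a path.*

*Proof.* If $V$ occurs twice, cut out the part between the two occurrences. Only the condition at $V$ has to be checked. If $V$ is now a non-collider, then so was one of its two occurrences, and $V\notin\mathbf Z$. If $V$ is now a collider, the old walk has a forward arrow into the first occurrence and a backward arrow later. By $(*)$, $V$ is then an ancestor of an old collider, and hence of $\mathbf Z$. So the shorter walk is open. □

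**Lemma 11.** *Let $\mathcal G$ be an RCG and $\mathcal D\in CE(\mathcal G)$. Then $\mathbf Z$ separates $\mathbf X$ and $\mathbf Y$ in $\mathcal G$ if and only if it does so in $\mathcal D$.*

*Proof.* A shortening of an open ads path of $\mathcal G$ is open in $\mathcal D$. Conversely, let $\pi$ be a shortest open walk from $\mathbf X$ to $\mathbf Y$ in $\mathcal D$. By Lemma 10 it is a path.

Let $U\to V\leftarrow W$ be a collider of $\pi$ in $\mathcal D$. Both $U$ and $W$ lie in $An_{\mathcal D}(\mathbf Z)\setminus\mathbf Z$, so they may occur on an open walk in either role. If they were adjacent, skipping $V$ would give a shorter open walk. Thus the three nodes form a v-structure, which also belongs to $\mathcal G$. So $\pi$ has the same colliders in $\mathcal G$ and in $\mathcal D$.

Suppose that $\pi$, read in either direction, contains $U\to V-W$ in $\mathcal G$. As $V$ is a non-collider, this is $U\to V\to W$ in $\mathcal D$. The arrow $U\to W$ from Lemma 8 then gives a shorter open walk. So $\pi$ is ads in $\mathcal G$.

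It remains to make the colliders ancestors of $\mathbf Z$ in $\mathcal G$. For each collider $V$, take a directed path from $V$ to $\mathbf Z$ in $\mathcal D$, and let $V'$ be its last node in the chain component of $V$. In $\mathcal G$, the part from $V'$ onwards has length zero or is possibly directed and starts with an arrow. Its shortening is directed in $\mathcal G$ by $(*)$, so $V'\in An_{\mathcal G}(\mathbf Z)$.

Now replace every collider $V$ by $V'$. No two colliders are consecutive, and $V'$ has the same parents as $V$ in $\mathcal G$. We therefore obtain a walk with the same sequence of edge kinds. It is ads and open in $\mathcal G$. It is also a shortest open walk in $\mathcal D$, and hence a path. □

## 7 The Adjustment Criterion for RCGs

The equivalence of (i) and (ii) below is [ZL, Theorem 17]. Condition (iii) links the two and is the one used by the algorithm.

**Theorem 12.** *Let $\mathcal G$ be an RCG, let $\mathcal D$ be any member of $CE(\mathcal G)$, and let $\mathbf X,\mathbf Y,\mathbf Z$ be pairwise disjoint. The following are equivalent.*

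- (i) *$\mathbf Z$ is an adjustment set relative to $(\mathbf X,\mathbf Y)$ in $\mathcal G$.*
- (ii) *$\mathbf Z$ satisfies the constructive back-door criterion in $\mathcal G$.*
- (iii) *$\mathbf Z\cap\mathbf F=\emptyset$, and $\mathbf Z$ separates $\mathbf X$ and $\mathbf Y$ in the DAG $\mathcal D^-$.*

We need two properties of pruning. Both hold because no arrow and no undirected edge of $\mathcal G$ leads out of $\mathbf F$.

**Lemma 13.** *$\mathcal G^-$ is an RCG, and $\mathcal D^-\in CE(\mathcal G^-)$.*

*Proof.* Deleting arrows creates no cycle and changes no chain component. Since $\mathbf F$ is a union of chain components, all nodes of a component lose the same parents, so no induced $A\to B-C$ arises. The second claim follows from Lemma 8, because $\mathcal D^-$ orients the components as $\mathcal D$ does. □

**Lemma 14.** *Let $\mathbf Z\cap\mathbf F=\emptyset$, and let $\mathcal M$ be $\mathcal G^{pbd}$ or a member of $CE(\mathcal G)$. Every proper open ads path $\pi$ from $\mathbf X$ to $\mathbf Y$ in $\mathcal M$ is directed or is an open path of $\mathcal M^-$.*

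*Proof.* No arrow of $\mathcal M$ leaves $\mathbf F$. So the colliders of $\pi$ and their directed paths to $\mathbf Z$ avoid $\mathbf F$, and these paths survive pruning. If $\pi$ has no pruned arrow, it is therefore open in $\mathcal M^-$. Otherwise, since $\pi$ is proper, it starts with a forward arrow into $\mathbf F$. Forward arrows from there stay in $\mathbf F$ and never reach a collider. By $(*)$, $\pi$ is directed. □

*Proof of Theorem 12.*

(ii) ⇔ (iii). Assume $\mathbf Z\cap\mathbf F=\emptyset$. The graph $\mathcal G^{pbd}$ contains $\mathcal G^-$ and has no proper directed path from $\mathbf X$ to $\mathbf Y$. By Lemma 14, $\mathbf Z$ thus separates $\mathbf X$ and $\mathbf Y$ in $\mathcal G^{pbd}$ exactly when it does so in $\mathcal G^-$. By Lemmas 13 and 11, this happens exactly when it separates them in $\mathcal D^-$.

(ii) ⇒ (i). By the equivalence just shown, (iii) holds for every $\mathcal D\in CE(\mathcal G)$. Directed paths of $\mathcal D$ are possibly directed in $\mathcal G$, so $\mathbf Z\cap\mathbf F=\emptyset$ gives (A1). Lemma 14 with $\mathcal M=\mathcal D$ gives (A2).

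(i) ⇒ (iii). Conditions (A1) and (A2) hold in every extension. By Lemma 8 and Fact 1, for each node $W$ there is an extension $\mathcal D_W$ that orients all undirected edges at $W$ away from $W$.

*Every proper possibly causal path from $\mathbf X$ to $\mathbf Y$ in $\mathcal G$ starts with an arrow.* (This is amenability; compare Perković et al. 2018, Lemma 8.) Otherwise some such path has a shortening that starts with an edge $X-W$. In $\mathcal D_X$ this shortening is causal, so it avoids $\mathbf Z$ by (A1). In $\mathcal D_W$ it is non-causal, has no collider, and still avoids $\mathbf Z$. This contradicts (A2).

*$\mathbf Z$ avoids $\mathbf F$.* Let $W\notin\mathbf X$ lie on a proper possibly causal path $\pi$ from $\mathbf X$ to $\mathbf Y$, and let $\rho$ be a possibly directed path from $W$ to a node $T$. Shorten three paths separately: the part of $\pi$ up to $W$, the part of $\pi$ from $W$ onwards, and $\rho$. The first starts with an arrow and the other two start at $W$, so all three shortenings are directed in $\mathcal D_W$. In that DAG, $W$ lies on a proper causal path from $\mathbf X$ to $\mathbf Y$, and $T$ is a descendant of $W$. Hence $T\notin\mathbf Z$ by (A1).

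*$\mathbf Z$ separates $\mathbf X$ and $\mathbf Y$ in $\mathcal D^-$.* A proper open path from $\mathbf X$ to $\mathbf Y$ in $\mathcal D^-$ would be open in $\mathcal D$, and hence causal by (A2). It would be possibly causal in $\mathcal G$, so its first edge would be an arrow of $\mathcal G$ from $\mathbf X$ to $PCP$. But all such arrows are pruned. □

## 8 Computing Adjustment Sets

By Theorem 12, it remains to find a separator outside $\mathbf F$ in one DAG. The solution is well known (see van der Zander, Liśkiewicz, and Textor 2019, Lemma 1). We include a proof for completeness.

**Lemma 15.** *Let $\mathbf F$ be any node set of a DAG. If some $\mathbf Z_0$ disjoint from $\mathbf X\cup\mathbf Y\cup\mathbf F$ separates $\mathbf X$ and $\mathbf Y$, then so does $\mathbf Z=An(\mathbf X\cup\mathbf Y)\setminus(\mathbf X\cup\mathbf Y\cup\mathbf F)$.*

*Proof.* Suppose that a path from $\mathbf X$ to $\mathbf Y$ is open given $\mathbf Z$. Each of its nodes is an ancestor of an endpoint or of a collider, and so lies in $An(\mathbf X\cup\mathbf Y)$. Its non-colliders therefore lie in $\mathbf X\cup\mathbf Y\cup\mathbf F$ and avoid $\mathbf Z_0$.

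Among all walks from $\mathbf X$ to $\mathbf Y$ with non-colliders outside $\mathbf Z_0$ and colliders in $An(\mathbf X\cup\mathbf Y)$, choose one with the fewest colliders. By Lemma 10 it is not open given $\mathbf Z_0$, so it has a collider $V\notin An(\mathbf Z_0)$. A directed path from $V$ to $\mathbf X\cup\mathbf Y$ then avoids $\mathbf Z_0$. If this path ends in $\mathbf Y$, substitute it for the part of the walk after $V$. Otherwise substitute its reverse for the part before $V$. Either way the number of colliders drops, a contradiction. □

*Proof of Proposition 7.* Correctness follows from Theorem 12 and from Lemma 15 applied to $\mathcal D^-$. The extension $\mathcal D$ is found in linear time by Lemma 8 and Fact 1. Computing ancestors and testing d-separation in a DAG also take linear time (Shachter 1998).

To compute $\mathbf F$, let $\mathbf A$ be the set of nodes reached from $\mathbf X$ by a proper possibly directed path. Let $\mathbf B$ be the set of nodes that reach $\mathbf Y$ by a possibly directed path disjoint from $\mathbf X$. Clearly $PCP\subseteq\mathbf A\cap\mathbf B$. For $W\in\mathbf A\cap\mathbf B$, take two such paths, and let $W'$ be the first node of the former that lies on the latter. Joining the paths at $W'$ shows that $W'\in PCP$, and $W$ is a possible descendant of $W'$. Thus $\mathbf F=possibleDe(\mathbf A\cap\mathbf B)$, which three graph searches compute in linear time. □

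Propositions 6 and 7 together prove Theorem 5.

## 9 Discussion

We have proved the constructive back-door criterion for RCGs and the resulting algorithmic theorem for chain graphs, with arbitrary sets of exposures and outcomes. Theorem 12 identifies the whole family of adjustment sets with the d-separators in $\mathcal D^-$ that avoid $\mathbf F$. The DAG algorithms for testing, minimizing and enumerating separators (van der Zander, Liśkiewicz, and Textor 2019) therefore solve the corresponding problems of [ZL] without modification.

The cubic running time is a by-product, and we make no claim of novelty for it. Consistent extensions can be found in cubic time even for general partially directed graphs (Wienöbst, Bannach, and Liśkiewicz 2021). Our proof relies on the common parents of a chain component. This property fails in general maximally oriented PDAGs, for which the criterion of Perković, Kalisch, and Maathuis (2017) is still needed.
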